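# Near-optimality of Gradient-trained Sparse Neural Trees in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** A sparse neural tree is obtained by growing a CART tree, rewriting it as a network with two hidden layers, and training that network. Existing guarantees concern a global minimizer of the empirical risk in fixed dimension. We analyse the greedy tree and gradient descent together, on the same sample, for $p$ uniform binary features and $n=p^\alpha$ observations. The network starts from a slightly perturbed, low-contrast copy of the tree. For every bounded regression function, with no sparsity, additivity or impurity-decrease assumption, the trained network is asymptotically as accurate as the best polynomial of degree less than $\alpha$. No estimator can reach a higher degree uniformly. For sparse classification problems the same estimator does better, and for generic ones we determine its whole learning curve. An interaction is learned exactly when $\alpha$ exceeds an explicit integer, its seed number, and no other choice of weights learns it earlier. The tree alone misses every interaction with a positive seed number, whatever the value of $\alpha$.

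**Keywords** Decision trees · Neural trees · Gradient descent · High-dimensional regression · Sample complexity

## 1 Introduction

Decision trees [4] and feed-forward neural networks have complementary strengths. A tree selects its own variables and its own shape at little cost, but predicts by a constant on each cell. A network shares information across the whole input space, but its architecture must be supplied. In high dimensions the weakness of trees is severe. The known guarantees for CART rest on conditions such as additivity [10], submodularity [17] or sufficient impurity decrease [7]. Tan, Klusowski and Balasubramanian [18] proved that greedy trees and forests need exponentially many observations for every sparse function lacking the merged-staircase property of [1]. Optimal trees avoid this obstacle [18][20], but are computationally hard to find.

Neural trees were introduced to combine the two methods [16][5]. Each split becomes a neuron of the first hidden layer, each leaf a neuron of the second, and the weights are then trained by backpropagation. The idea works well in experiments [3][11][19]. Biau, Scornet and Welbl [3] proved consistency. Chakraborty [6] studied strong consistency and rates, with the goal of a neural tree that is both scalable and near-optimal. These results are for fixed dimension and for an exact minimizer of a nonconvex risk. Their consistency theorems also assume that the regression function is constant on any cell where no single split reveals a signal. This excludes the very functions on which greedy trees fail.

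The aim of this work is to determine *what a neural tree learns when the tree is grown greedily and the network is trained by gradient descent*. Let the features be uniform on $\{-1,1\}^p$, and expand the regression function in interactions as $m=\sum_A\hat m(A)\chi_A$, where $\chi_A(x)=\prod_{j\in A}x^{(j)}$. For $n=\lceil p^\alpha\rceil$ we show that a single polynomial-time estimate $m_n$, whose tuning depends only on $n$ and $p$, has the following properties.

(i) *It is near-optimal without structural assumptions.* For every bounded $m$,
$$\|m_n-m\|^2\le\sum_{|A|\ge\alpha}\hat m(A)^2+o_P(1).$$
No estimator can improve this cut-off uniformly in $m$ (Theorems 4 and 5).

(ii) *It adapts to sparsity.* In classification with a bounded number of relevant features, the cut-off rises by at least one order. For generic such $m$ and non-integer $\alpha$, the risk converges to $\sum_{\kappa(A)>\alpha}\hat m(A)^2$. Here $\kappa(A)$ counts the features that the tree must find by chance before greedy splitting can reach all of $A$ (Theorem 6).

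Kernel and random-feature methods obey a bound like (i) [12], but they cannot exploit sparsity [1]. To our knowledge, neither property was known for neural trees. Our analysis of training combines three established tools: random-feature approximation [14], lazy training [8], and the chaining argument of Rudelson and Vershynin [15]. It reduces the risk to a question about CART, namely which sets of features occur together on a path. Most of the work lies in answering that question. The idea of comparing CART with a tree that cannot see the hidden features comes from [18], where it shows that a typical path misses them. We need to control the exceptional paths that find them.

## 2 Formulation of the Model

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, where $X$ is uniform on $\{-1,1\}^p$ and $m(x)=E[Y\mid X=x]$. Two response models are considered.

- **(Reg)** $Y=m(X)+\sigma\varepsilon$, where $|m|\le1$, $\sigma>0$ is fixed, and $\varepsilon$ is an independent standard Gaussian.
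- **(Cl)** $Y\in\{0,1\}$ and $c_0\le m\le1-c_0$ for a fixed $c_0>0$.

Throughout, $\alpha>0$ is fixed, $n=\lceil p^\alpha\rceil$, $p\to\infty$ and $L=\log_2p$. The function $m$ may change arbitrarily with $p$ unless stated otherwise. We write "w.h.p." for "with probability tending to one". Norms of functions are taken in $L_2$ of the uniform law. Put
$$J_n(f)=\frac1n\sum_{i=1}^n(f(X_i)-Y_i)^2,\qquad J(f)=E(f(X)-Y)^2=J(m)+\|f-m\|^2,$$
and fix a constant $K$ with $EY^2\le K-1$. Then $J_n(0)\le K$ w.h.p.

### 2.1 Background: Regression Trees

A *cell* $C$ is a subcube. We denote by $V(C)$ the set of features that it fixes, call $|V(C)|$ its depth, and call the other features *free*. For a free feature $j$, let $\Delta(C,j)$ be the decrease in the residual sum of squares caused by splitting $C$ on $j$. We set $\Delta(C,j)=-1$ if one child contains no observation.

Ties are broken at random. Formally, the *score* of $j$ is the pair $(\Delta(C,j),\omega_{C,j})$, ordered lexicographically, where the $\omega_{C,j}$ are independent uniform variables. CART splits on the feature of highest score. The tree $\mathcal T$ is fully grown: it stops only at cells that have no split with two nonempty children. It has at most $n$ leaves.

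Let $t_0$ be the largest integer with $n2^{-t_0}\ge L^3$, and let $D=\lceil(2\alpha+8)L\rceil$. There are $e^{O(L^2)}$ cells of depth at most $D$.

**Lemma 1** *The following hold w.h.p.*

*(a) Uniformly over cells $C$ of depth $t\le t_0$, the cell contains $(1+o(1))n2^{-t}$ observations. Under (Cl), their mean response is $E[m\mid C]+o(1)$.*

*(b) Every leaf of $\mathcal T$ has depth between $t_0$ and $D$.*

*(c) For every set $R$ of at most $L/2$ observations, each sign pattern on $R$ is displayed by at least $2^{-|R|-1}p$ features.*

*Proof* In (a), a relative deviation of $L^{-1/4}$ in the number of observations, or of positive responses, has probability $e^{-\Omega(L^{5/2})}$ by Chernoff's bound. In (c), a given set and pattern fail with probability at most $e^{-\sqrt p/8}$. Both survive a union bound over $e^{O(L^2)}$ cases.

The lower bound in (b) follows from (a). For the upper bound let $t=\lceil2\log_2n\rceil$ and $q=\lceil5L\rceil$. Some cell of depth $t$ contains $q$ observations with probability at most
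$$(2p)^t(n2^{-t})^q\le(2p\,2^{-q/2})^t\to0.$$
Every further split removes an observation, so the depth is at most $t+q\le D$. ∎

### 2.2 Sparse Neural Trees

We use the architecture of [3][6].

**First hidden layer.** There is one threshold neuron for each split. With binary features, the neuron of a split on $j$ outputs $x^{(j)}$, so this layer has nothing to train.

**Second hidden layer.** The neuron of a leaf $\ell$ is connected only to the splits on its path, and computes
$$\psi_\ell(x)=\tanh\Big(\beta\Big(\sum_{j\in V(\ell)}b_{\ell j}x^{(j)}+b_{\ell0}\Big)\Big),\qquad\beta=L^{-3/4}.$$
In the usual conversion, $b_{\ell j}$ is the value of $x^{(j)}$ on $\ell$ and $b_{\ell0}=\frac12-|V(\ell)|$. We start from these values, except that each sign $b_{\ell j}$, $j\in V(\ell)$, is flipped independently with probability $\tau=L^{-2}$. The resulting signs are denoted by $\xi_{\ell j}$. Only a vanishing fraction of the neurons is affected.

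**Output layer.** The network computes $f_\theta=\sum_\ell w_\ell\psi_\ell$, where $\theta=(b,w)$. The initial parameter $\theta_0$ has $w=0$.

**Training.** All coordinates of $\theta$ are updated together, using the sample on which the tree was grown:
$$\theta_{t+1}=\theta_t-\gamma\nabla J_n(f_{\theta_t}),\qquad\gamma=\frac1{5n},\qquad T=\lfloor n/L^{10}\rfloor,\qquad m_n=f_{\theta_T}.$$

*Remark 1* The network has $O(n\log p)$ parameters w.h.p., and the whole procedure takes polynomial time. The consistency theorems of [3][6] let the second-layer contrast $\beta$ tend to infinity, whereas the experiments of [6] favour a small one. Our results concern small contrast.

## 3 Risk of the Trained Neural Tree

This section uses only that the tree has at most $n$ leaves, with depths in $[t_0,D]$. Its results therefore hold for any data-dependent tree with these properties.

**Definition 1** For a set $A$ of features, $N(A)$ is the number of leaves $\ell$ with $A\subseteq V(\ell)$. Given a fixed integer $d\ge0$ and a fixed $\epsilon>0$, put
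$$\mathcal A=\{A:|A|\le d,\ N(A)\ge p^\epsilon\},\qquad m_{\mathcal A}=\sum_{A\in\mathcal A}\hat m(A)\chi_A.$$

Let $\Psi$ be the class of functions $\tanh(a^\top x+c)$ with at most $D$ nonzero $a_j$ and all parameters in $[-D,D]$. Put $W=\sqrt n/L^4$ and $\mathcal F=W\operatorname{conv}(\Psi)$. This class does not depend on the data.

**Theorem 1 (Estimation error)**
$$\sup\{|J_n(f)-J(f)|:f\in\mathcal F,\ \min(J_n(f),J(f))\le K\}=o_P(1).$$

*Proof* We follow [15]. Let $\mathcal N(t)$ be the covering number of $\mathcal F$ for the distance $\max_i|f(X_i)-f'(X_i)|$, with $1/n\le t\le W$. Sample from the convex combination that defines $f$. By Hoeffding's inequality, $f$ is within $t/2$ of $W$ times an average of $O(W^2L/t^2)$ members of $\Psi$. Rounding the parameters gives a uniform $n^{-2}$-net of $\Psi$ of size $e^{O(L^2)}$. Hence $\log\mathcal N(t)=O(W^2L^3/t^2)$.

Let $Z$ be the supremum of $|J_n-J|$ over $\mathcal F'=\{f\in\mathcal F:J(f)\le K+1\}$, a class containing $0$. For $f,f'\in\mathcal F'$, the empirical $L_2$ distance between their squared losses is at most $2\sqrt{K+1+Z}\,\max_i|f(X_i)-f'(X_i)|$. Symmetrization and Dudley's entropy bound give
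$$EZ\lesssim\frac1{\sqrt n}+\Big(\frac1n+\frac1{\sqrt n}\int_{1/n}^W\frac{WL^{3/2}}t\,dt\Big)E\sqrt{K+1+Z}\lesssim L^{-3/2}\sqrt{K+1+EZ}.$$
Since $EZ$ is finite, $EZ\to0$.

Suppose finally that $J_n(f)\le K$, $J_n(0)\le K$ and $J(f)>K+1$. Some multiple $sf$ with $0<s<1$ has $J(sf)=K+1$, while $J_n(sf)\le K$ by convexity. This forces $Z\ge1$. So w.h.p. every function in the statement lies in $\mathcal F'$. ∎

**Theorem 2 (Approximation error)** *There is a parameter $\theta^*$, differing from $\theta_0$ only in the output weights, such that $\|\theta^*-\theta_0\|^2\le p^{-\epsilon/2}$ w.h.p. and $\|f_{\theta^*}-m_{\mathcal A}\|=o_P(1)$.*

*Proof* We condition on the data and the tree, so that expectations are over the flips. For a leaf of depth $l$, the initial neuron is $\tanh v$ with $v=\beta(\sum_j\xi_{\ell j}x^{(j)}-l+\frac12)$. By symmetry,
$$\psi_\ell=\sum_{I\subseteq V(\ell)}\lambda_{\ell,|I|}\,\xi_\ell^I\chi_I,\qquad\xi_\ell^I=\prod_{j\in I}\xi_{\ell j},$$
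with coefficients $\lambda$ that do not depend on the signs.

Write $\tanh v=-1+2e^{2v}-\rho$, where $0\le\rho\le2e^{4v}$, and put $\eta=\tanh2\beta$. Since $\beta^2l\to0$,
$$2e^{2v}=\Lambda\prod_{j\in V(\ell)}(1+\eta\xi_{\ell j}x^{(j)}),\qquad\Lambda=(2+o(1))e^{-2\beta l},\qquad\|\rho\|\le\Lambda^2.$$
Here $\Lambda=e^{-\Theta(L^{1/4})}$, which is smaller than every fixed power of $1/L$. It follows that
$$|\lambda_{\ell,a}|\ge\tfrac12\Lambda\eta^a=p^{-o(1)}\qquad(0\le a\le d),\tag{1}$$
the case $a=0$ being clear because $\lambda_{\ell,0}\to-1$.

Let $\nu_I\le\min(2^{|I|},(l+1)^d)$ be the number of subsets of $I$ of size at most $d$. For $A\subseteq V(\ell)$ with $|A|\le d$, (1) and Parseval's identity for $\rho$ give
$$\sum_{A\subsetneq I\subseteq V(\ell)}\nu_I\frac{\lambda_{\ell,|I|}^2}{\lambda_{\ell,|A|}^2}\le2^{d+3}\big((1+2\eta^2)^l-1\big)+8(l+1)^d\Lambda^2\eta^{-2d}=o(1).\tag{2}$$

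Put $\zeta_{\ell j}=\xi_{\ell j}/(2\tau)$ if the sign was flipped, and $\zeta_{\ell j}=\xi_{\ell j}/(2-2\tau)$ otherwise. Then $E\zeta_{\ell j}=0$, $E\zeta_{\ell j}\xi_{\ell j}=1$ and $E\zeta_{\ell j}^2\le L^2$. Define
$$w_\ell^*=\sum_{A\in\mathcal A,\ A\subseteq V(\ell)}\frac{\hat m(A)\,\zeta_\ell^A}{N(A)\,\lambda_{\ell,|A|}}.$$
The products $\zeta_\ell^A$ are orthogonal for different $A$. Thus (1) and $\sum_A\hat m(A)^2\le1$ yield $E\|w^*\|^2\le p^{-\epsilon+o(1)}$. Different leaves have independent flips and $|\psi_\ell|\le1$, so the same bound holds for $E\|f_{\theta^*}-Ef_{\theta^*}\|^2$.

Finally, $E[\zeta_\ell^A\xi_\ell^I]$ vanishes unless $A\subseteq I$. Therefore
$$Ef_{\theta^*}-m_{\mathcal A}=\sum_I\chi_I\sum_{A\in\mathcal A,\ A\subsetneq I}\frac{\hat m(A)}{N(A)}\sum_{\ell:\,I\subseteq V(\ell)}\frac{\lambda_{\ell,|I|}}{\lambda_{\ell,|A|}}E\xi_\ell^{I\setminus A}.$$
Apply Cauchy–Schwarz to the sum over $A$, which has at most $\nu_I$ terms, and to the sum over $\ell$, which has at most $N(A)$. By (2), the squared norm is $o(1)\sum_A\hat m(A)^2$. Markov's inequality completes the proof. ∎

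**Theorem 3 (Risk after training)**
$$\sum_{A:\,N(A)=0}\hat m(A)^2\le\inf_\theta\|f_\theta-m\|^2\le\|m_n-m\|^2\le\sum_{A\notin\mathcal A}\hat m(A)^2+o_P(1).$$

*Proof* Each $\psi_\ell$ depends only on the features in $V(\ell)$. Hence every $f_\theta$ is orthogonal to $\chi_A$ when $N(A)=0$, which gives the first inequality.

For the last inequality, write $J_t=J_n(f_{\theta_t})$ and $J^*=J_n(f_{\theta^*})$, and assume $J_0\le K$. Consider the unit ball around $\theta_0$. There $|f_\theta(x)|\le\sqrt n$ and $\|\nabla_\theta f_\theta(x)\|^2\le2n$. The Hessian of $f_\theta(x)$ is block diagonal over the leaves, with norm at most $\beta\sqrt{D+1}+\beta^2(D+1)\le1$. So the Hessian of $J_n(f_\theta)$ has norm at most $4n+2(\sqrt n+\sqrt K)\le1/\gamma$.

While $J_t\le K$, a step has length at most $2\gamma\sqrt{2nK}=o(1)$. The descent lemma, Cauchy–Schwarz and induction show that the iterates up to time $T$ stay in the ball and satisfy
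$$\gamma\|\nabla J_n(f_{\theta_t})\|^2\le2(J_t-J_{t+1}),\qquad\|\theta_t-\theta_0\|^2\le2\gamma tK\le KL^{-10}.\tag{3}$$

Let $\delta_t=\|\theta_t-\theta^*\|^2$. Convexity of the square and Taylor's formula for $f_\theta$ give
$$J^*\ge J_t+\langle\nabla J_n(f_{\theta_t}),\theta^*-\theta_t\rangle-\sqrt K\,\delta_t.$$
Together with (3), this yields
$$\delta_{t+1}\le(1+2\gamma\sqrt K)\,\delta_t-2\gamma(J_{t+1}-J^*).$$
The sequence $J_t$ is nonincreasing and $\gamma T\to0$. If $J_T>J^*$, iteration therefore gives $0\le2\delta_0-2\gamma T(J_T-J^*)$. In either case $J_T\le J^*+\delta_0/(\gamma T)=J^*+o(1)$.

Since $\|w\|_1\le\sqrt n\|w\|_2$, both $m_n$ and $f_{\theta^*}$ belong to $\mathcal F$. Also $J_n(m_n)\le K$ and $J(f_{\theta^*})\le EY^2+o_P(1)$. Theorem 1 now gives $J(m_n)\le J(f_{\theta^*})+o_P(1)$, and Theorem 2 finishes the proof. ∎

*Remark 2* An interaction of bounded order is learned on the whole cube once it occurs on $p^\epsilon$ paths, however little probability those leaves carry. It remains to find out which interactions CART places on its paths.

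## 4 Analysis of Sample Complexity

### 4.1 Arbitrary Regression Functions

**Theorem 4 (Upper bound)** *Assume (Reg) or (Cl). For every integer $0\le d<\alpha$,*
$$\|m_n-m\|^2\le\sum_{|A|>d}\hat m(A)^2+o_P(1).$$

*Proof* Let $\epsilon=(\alpha-d)/2$. We prove that
$$\max_{|A|\le d}P\{N(A)<p^\epsilon\}\to0.\tag{4}$$
Then $\sum_{|A|\le d,\,A\notin\mathcal A}\hat m(A)^2$ has expectation $o(1)$, and Theorem 3 applies.

Fix $A$ with $|A|\le d$. Let $M=\lfloor L^{0.9}\rfloor$, and call a cell *small* if it contains at most $2M$ observations. On the event of Lemma 1, the tree has $k_0=2^{t_0}>n/(2L^3)$ nodes of depth $t_0$, each containing between $L^3/2$ and $3L^3$ observations. From each of them, follow the more populated child (the left one in a tie) until the first small cell. This gives $k_0$ disjoint *entry cells*, each containing more than $M$ observations.

*Step 1: in a small cell, the responses determine the best partitions.* Let $R$ be the set of observations in a small cell. By Lemma 1(c), every partition of $R$ into two nonempty parts is induced by at least $2^{-|R|}p$ free features. CART therefore chooses a partition minimizing the residual sum of squares among all such partitions. It chooses any given minimizer with probability at least $2^{-|R|}$.

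Define the *hierarchy* of $R$ by splitting optimally down to singletons. Under (Reg) the minimizer is almost surely unique, since the gains of different partitions are squares of nonproportional linear forms in the responses. Under (Cl), we first separate the two labels and then halve in the order of the indices. In both cases the hierarchy depends only on $R$ and the responses.

A *block* is a minimal member of the hierarchy with more than $2^d$ elements. Blocks are disjoint and have at most $2^{d+1}$ elements.

*Step 2: many entry cells have many blocks.* Under (Reg), call an observation *moderate* if $|Y_i|\le1+4\sigma\sqrt{\log L}$. The others have expected number at most $2nL^{-8}=o(k_0)$. Under (Cl), all observations count as moderate.

Assume (Reg). Call a cell of depth $t_0$ *crowded* if $q=\lceil L^{0.6}\rceil$ of its responses lie in an interval of length $e^{-L^{0.6}}$. Given the features, this has probability at most
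$$(3L^3)^q\big(e^{-L^{0.6}}/\sigma\big)^{q-1}\le p^{-3},$$
independently for disjoint cells. There are at most $p^{k_0}$ complete trees of depth $t_0$. The probability that one of them has at least $k_0/2$ crowded leaves is thus at most $(2p\cdot p^{-3/2})^{k_0}\to0$.

Consider an entry cell whose ancestor at depth $t_0$ is not crowded and contains only moderate observations. We bound the depth of its hierarchy by an argument related to [9]. Let a member $R$ have residual sum of squares $Q>0$. After a change of sign if necessary, its positive residuals $y_1\ge y_2\ge\cdots$ carry at least $Q/2$. Some $i$ then satisfies
$$iy_i^2\ge\frac Q{2(1+\log|R|)}.$$
Splitting off the first $i$ residuals gains at least $iy_i^2$. So each level multiplies $Q$ by at most $1-\Omega(1/\log L)$.

Initially $Q\le L$. After $\lceil L^{0.7}\rceil$ levels, the responses of any member lie in an interval of length $e^{-L^{0.6}}$, and the member has fewer than $q$ elements. The hierarchy therefore has depth at most $2L^{0.7}$. Under (Cl) this bound holds for every entry cell.

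Suppose there are $G$ blocks. Every member with more than $2^d$ elements contains a block, so there are at most $2L^{0.7}G$ such members. Every observation lies in a child of size at most $2^d$ of one of them. Thus $M\le2^{d+2}L^{0.7}G$, and $G\ge L^{0.15}$ for large $p$.

Call a small cell *rich* if all its observations are moderate and it has at least $L^{0.15}$ blocks. We have shown that w.h.p. at least $k_0/3$ entry cells are rich.

*Step 3: most rich cells have a block that fits the missing features.* In a block $R_1$, follow the larger parts of the hierarchy, with a fixed rule for ties, to get $R_1\supsetneq\cdots\supsetneq R_{d+1}\ne\emptyset$. Say that the block *fits* $B=\{j_1<\dots<j_b\}\subseteq A$ if, for each $s\le b$, feature $j_s$ equals $1$ on $R_{s+1}$ and $-1$ on $R_1\setminus R_{s+1}$.

Fix $B$ and let $\mathcal T^{-B}$ be the tree grown without the features in $B$, using the same tie-breakers. Condition on the responses, the tie-breakers and all features outside $B$. This determines $\mathcal T^{-B}$, its rich nodes and their blocks.

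The vectors $(X_i^{(j)})_{j\in B}$ remain independent over $i$. For a moderate observation, Bayes' formula gives each value probability at least $2^{-d}e^{-O(\sqrt{\log L})}$ under (Reg), and at least $2^{-d}c_0$ under (Cl). So the blocks of a rich node fit $B$ independently, each with probability at least $L^{-o(1)}$. With probability at least $1-e^{-L^{0.1}}$, one of them fits.

A node $C$ of $\mathcal T$ with $A\setminus V(C)=B$ is also a node of $\mathcal T^{-B}$, because no feature of $B$ won at any ancestor. That tree has at most $2n$ nodes. Summing over $B$, the expected number of rich nodes $C$ of $\mathcal T$ with no block fitting $A\setminus V(C)$ is at most
$$2^{d+1}ne^{-L^{0.1}}=o(k_0).$$
Hence w.h.p. at least $k_0/4$ entry cells have a block that fits their missing features.

*Step 4: tie-breaking.* Condition on the data and on the tie-breakers of the cells that are not small. This determines the entry cells. Take one with a fitting block $R_1$.

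By Step 1, the tree follows the hierarchy down to $R_1$ with probability $1$ under (Reg). Under (Cl), the sizes along the way sum to $O(M)$, so the probability is at least $2^{-O(M)}=p^{-o(1)}$. At a node with observations $R_s$, the feature $j_s$ is free and induces an optimal partition, so it is chosen with probability at least $1/p$.

Thus some leaf below the entry cell has $A\subseteq V(\ell)$ with probability at least $p^{-d-o(1)}$. These events use disjoint sets of tie-breakers for different entry cells. So $N(A)$ dominates a binomial variable with mean $p^{\alpha-d-o(1)}$. No estimate depended on $A$, and (4) follows. ∎

The next result shows that the condition $d<\alpha$ has the best possible exponent.

**Theorem 5 (Lower bound for all estimators)** *Assume (Reg), and let $d>\alpha$ be an integer. There is $c_d>0$ such that, for any estimator $\tilde m_n$, some sequence of regression functions with $|m|\le1$ satisfies*
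$$\|\tilde m_n-m\|^2\ge\sum_{|A|>d}\hat m(A)^2+c_d\qquad\text{w.h.p.}$$

*Proof* Let $H=\binom pd$, let $z$ be standard Gaussian in $\mathbb R^H$, and put
$$Q_z=H^{-1/2}\sum_{|A|=d}z_A\chi_A,\qquad m_z=\tanh Q_z.$$
Then $\|Q_z\|\to1$ in probability, and Bonami's lemma [13] gives $E_XQ_z^4\le9^d\|Q_z\|^4$. By the Paley–Zygmund inequality, $\langle m_z,Q_z\rangle$ is bounded away from zero w.h.p. Hence $\sum_{|A|=d}\hat m_z(A)^2\ge2c_d$ w.h.p., for some $c_d>0$.

For fixed $f$, the map $z\mapsto\langle f,m_z\rangle$ is odd and $\|f\|H^{-1/2}$-Lipschitz. By Gaussian concentration, the event $\mathcal E=\{\langle\tilde m_n,m_z\rangle>\sqrt{c_d}\,\|\tilde m_n\|\}$ would have probability at most $e^{-c_dH/2}$ if $z$ were independent of the sample. The mutual information between $z$ and the sample is at most $n/(2\sigma^2)$. Fano's inequality gives
$$P(\mathcal E)\le\frac{n/(2\sigma^2)+\log2}{c_dH/2}\to0.$$
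Outside $\mathcal E$ we have $\|\tilde m_n-m_z\|^2\ge\|m_z\|^2-c_d$. The claim therefore holds on average over $z$, and so for some choice of $z$ for each $p$. ∎

### 4.2 Sparse Regression Functions

Assume now (Cl) with $m(x)=g(x^{(S)})$, where $|S|=r$ and $g:\{-1,1\}^r\to(0,1)$ is fixed. Features in $S$ are *relevant* and the others are *noise*. A cell $C$ is *blind* if $E[m(X)X^{(j)}\mid C]=0$ for every free $j$. In this language, the consistency theorems of [3][6] assume that $m$ is constant on blind cells.

**Definition 2** A set $U\subseteq S$ is *closed* if no $A$ with $\hat m(A)\ne0$ has exactly one element outside $U$. Intersections of closed sets are closed, so every $U$ has a smallest closed superset $\overline U$. The *seed number* of $A\subseteq S$ is
$$\kappa(A)=\min\{|U|:A\subseteq\overline U\}.$$
We call $g$ *generic* if $V(C)\cap S$ is closed for every blind cell $C$.

If $V(C)\cap S$ is not closed, then some $E[m(X)X^{(j)}\mid C]$ is a nonempty signed sum of nonzero coefficients $\hat m(A)$. So for any prescribed family of interactions, the non-generic coefficient vectors lie in finitely many hyperplanes. The merged-staircase property [1] says that $\kappa(A)=0$ whenever $\hat m(A)\ne0$.

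We put the scores on a common scale. Let $\pi(C,j)$ be the probability that a new feature, with independent uniform signs on the observations of $C$ and a new tie-breaker, would outscore $j$. CART selects the feature with the smallest $\pi(C,j)$. If $j$ itself has independent uniform signs given the observations of $C$ and their responses, then $\pi(C,j)$ is uniform on $[0,1]$.

Let $\pi^*(C)$ be the minimum of $\pi(C,j)$ over the free noise features, and put $u=L^3/p$. For depth at most $D$ we have $P\{\pi^*(C)>u\}\le e^{-L^3/2}$. Hence w.h.p.
$$\pi^*(C)\le u\quad\text{for all cells of depth at most }D.\tag{5}$$

By the *greedy recursion* we mean the CART rule applied without stopping. On the event of Lemma 1 it agrees with $\mathcal T$ down to depth $t_0$. Let $h=\lfloor L\rfloor$ and $a=\lceil20\log_2L\rceil$.

**Lemma 2** *W.h.p. the following holds for every blind cell $C$ of depth at most $t_0$ and every free relevant feature $j_*$. The greedy recursion from $C$ has a path whose first relevant split either lies fewer than $a$ levels below $C$, or lies at most $a+h$ levels below $C$ and is on $j_*$.*

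*Proof* Fix $C$ and $j_*$. Let $\mathcal T'$ be the greedy recursion from $C$ restricted to noise features, down to level $a+h$. It has $k=2^{a+h+1}-1$ nodes. Call a bottom node $v$ *open* if $\pi^*(v)\ge uL^{-16}$.

We first show that at least half of the bottom nodes are open. Fix any assignment of noise features $j_v$ to the $k$ nodes of a complete tree below $C$, with no repetition along a path. Condition on the responses and the features in $V(C)$, and reveal, level by level, the values of $j_v$ on the observations in $v$. None of these values was revealed before, because two nodes with the same feature are disjoint. So the $\pi(v,j_v)$ are independent and uniform.

The probability that some assignment has all $k$ values at most $u$, and at least $k/4$ of them below $uL^{-16}$, is at most
$$p^k\,2^k\,u^k\,L^{-4k}=(2/L)^k.$$
Outside this event, (5) implies the claim.

Now condition on the responses, the features in $V(C)$, and all noise features with their tie-breakers. This determines $\mathcal T'$. Suppose that its nodes satisfy $\pi^*\le u$ and that at least half of its bottom nodes are open.

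The free relevant features are still independent across observations. Since $C$ is blind and $Y$ is binary, each is a uniform sign on the observations in $C$. Since $0<g<1$, two of them have correlation at most $\varrho<1$ in absolute value, where $\varrho$ depends only on $g$.

Say that a free relevant feature $j$ *wins* at $v$ if $\pi(v,j)<\pi^*(v)$. This has probability exactly $\pi^*(v)$. To compare two features we use the hypercontractive inequality on a discrete cube [13, Ch. 9],
$$\sum_I\varrho^{|I|}\hat F(I)^2\le\|F\|_{1+\varrho}^2.$$
Let $F$ be the probability that $j_*$ wins at $v$, as a function of its signs on the observations in $C$. Define $F'$ likewise for $j\ne j_*$ at a node $v'$. Both take values in $[0,1]$ and have mean at most $u$. By Cauchy–Schwarz,
$$P\{j_*\text{ wins at }v,\ j\text{ wins at }v'\}\le\sum_I\varrho^{|I|}|\hat F(I)\hat F'(I)|\le u^{2/(1+\varrho)}.\tag{6}$$

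Call an open node $v$ a *hit* if $j_*$ wins at $v$ and no other relevant feature wins on the path from level $a$ to $v$, endpoints included. By (6), its probability of being a hit is at least
$$\pi^*(v)-r(h+1)u^{2/(1+\varrho)}\ge\pi^*(v)/2.$$

For a node $v_0$ at level $a$, let $\mu(v_0)$ be the sum of $\pi^*(v)$ over its open descendants. Then $\mu(v_0)\le2^hu\le L^3$, and
$$\sum_{v_0}\mu(v_0)\ge2^{a+h-1}uL^{-16}\ge L^7/4.$$
The number of hits below $v_0$ has mean at least $\mu(v_0)/2$. Its second moment is at most $\mu(v_0)+\mu(v_0)^2$, because wins of $j_*$ at disjoint nodes are independent. It is therefore positive with probability at least $\mu(v_0)/(8L^3)$.

Different nodes $v_0$ involve disjoint observations and tie-breakers. So there is no hit at all with probability at most $e^{-L^4/32}$. Both failure bounds survive a union over $C$ and $j_*$.

Along the path to a hit, the greedy recursion agrees with $\mathcal T'$ until a relevant feature first wins. If this happens at level $a$ or later, that feature is $j_*$. ∎

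**Theorem 6 (Learning curve)** *Let $\alpha$ be a non-integer.*

*(a) If $g$ is generic, then $\|m_n-m\|^2\to\sum_{\kappa(A)>\alpha}\hat m(A)^2$ in probability.*

*(b) For every $g$, w.h.p.,*
$$\sum_{\kappa(A)>\alpha}\hat m(A)^2\le\inf_\theta\|f_\theta-m\|^2\le\|m_n-m\|^2\le\sum_{|A|>\alpha+1}\hat m(A)^2+o(1).$$

*(c) For every $g$, every estimate that is constant on the leaves of $\mathcal T$ has risk at least $\sum_{\kappa(A)>0}\hat m(A)^2-o_P(1)$.*

*Proof* *Lower bounds.* Let $j_1,j_2,\dots$ be the relevant features on a path, in order. Call $j_s$ a *guess* if it lies outside the closure of $\{j_1,\dots,j_{s-1}\}$. By induction, all the $j_s$ lie in the closure of the set of guesses. A path containing $A$ therefore has at least $\kappa(A)$ guesses.

A *schedule* lists the relevant features on a path together with their levels and signs. There are at most $(2D+1)^r$ schedules. Fix one, and an observation $i$. Define a path that obeys the schedule at its levels, and elsewhere splits on the best noise feature and follows $X_i$.

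The cell $C_s$ at which $j_s$ is scheduled, and the set of observations in it, are determined by the responses, the noise features with their tie-breakers, and the features $j_1,\dots,j_{s-1}$. If $j_s$ is a guess, then
$$E\big[m(X)X^{(j_s)}\mid X^{(j_1)},\dots,X^{(j_{s-1})}\big]=0.$$
As $Y$ is binary, feature $j_s$ is then independent of all those variables. So $\pi(C_s,j_s)$ is uniform conditionally on them and on the tie-breakers of $j_1,\dots,j_{s-1}$. For a schedule with $q$ guesses, the probability that all of them satisfy $\pi(C_s,j_s)\le u$ is $u^q$.

Every leaf of $\mathcal T$ contains some $X_i$. Its path is the one defined by $i$ and its own schedule, and by (5) its guesses satisfy these inequalities. Hence
$$P\{N(A)>0\}\le n(2D+1)^ru^{\kappa(A)}+o(1),$$
which tends to zero if $\kappa(A)>\alpha$. Theorem 3 gives the lower bounds in (a) and (b).

For (c), replace $X_i$ by an independent test point, so that the factor $n$ disappears. The leaves whose paths contain a guess then have total probability $o_P(1)$. Every other leaf fixes relevant features only in $\overline\emptyset$. The bounded function $m_1=\sum_{\kappa(A)>0}\hat m(A)\chi_A$ has conditional mean zero given these features and the noise features. On such a leaf, the squared error of any constant is therefore at least the integral of $m_1^2$ over the leaf. Summing over leaves proves (c).

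*Upper bounds.* Fix $A$ with $\hat m(A)\ne0$. We descend from the root in at most $r$ stages, each fixing one relevant feature, until $A\subseteq V(C)$.

By Lemma 1(a), at depth less than $t_0$ the gain per observation of feature $j$ is $E[m(X)X^{(j)}\mid C]^2+o(1)$. The nonzero values of this square are bounded below by a constant depending on $g$. So a node that is not blind splits on a relevant feature at once. At a blind node we choose a feature $j_*$ and apply Lemma 2.

Each stage uses at most $a+1$ levels, except for *long* stages, which use at most $h$ more and end by fixing the chosen $j_*$. After any stage we may continue in either child.

If $g$ is generic, take $U$ with $|U|=\kappa(A)$ and $A\subseteq\overline U$. A blind node with $A\not\subseteq V(C)$ must have $U\not\subseteq V(C)$, and we choose $j_*\in U\setminus V(C)$. There are then at most $\kappa(A)$ long stages.

For general $g$ and $A\ne\emptyset$, we maintain the condition $E[m\chi_{A\setminus V(C)}\mid C]\ne0$, which holds at the root. Noise splits leave this quantity unchanged. At a relevant split it is the half-sum or half-difference of its values in the children, so one child preserves the condition. A node with $|A\setminus V(C)|=1$ is then never blind. Choosing $j_*\in A\setminus V(C)$ gives at most $|A|-1$ long stages.

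If there are at most $q<\alpha$ long stages, we reach $A\subseteq V(C)$ at depth at most $qL+O(\log L)<t_0$. By Lemma 1(b), this node has at least $p^{\alpha-q-o(1)}$ leaves below it. Apply Theorem 3 with $d=r$ and $\epsilon=(\alpha-\lfloor\alpha\rfloor)/2$. ∎

*Remark 3* Under (Cl), Theorem 4 uses the convention that cells with identical responses continue to be split. Theorem 6 does not need it: its upper bounds use only depths up to $t_0$, and its lower bounds pass to every pruned subtree.

## 5 Comparison with Other Methods

Consider first a dense signal $m(x)=G(v^\top x)$, where $G$ is monotone with values in $[-1,1]$ and $v\in\mathbb R^p$ is arbitrary. Such a function is a convex combination of $\pm1$-valued halfspaces. By Peres's theorem, a halfspace has Fourier weight $O(d^{-1/2})$ above degree $d$ [13, Ch. 5]. Theorem 4 thus bounds the risk of the neural tree by $O(\alpha^{-1/2})+o_P(1)$, uniformly in $G$ and $v$.

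Trees cannot do this, even when they are optimal. For $m(x)=\tanh(p^{-1/2}\sum_jx^{(j)})$, a cell of depth $t$ has $|E[m\mid C]|\le t/\sqrt p$. Every tree of depth $o(\sqrt p)$ therefore has risk at least $\|m\|^2-o(1)$. So does every average of such trees with bounded leaf values.

Table 1 compares thresholds for three sparse targets with generic coefficients. The columns for CART and the neural tree follow from Theorem 6. The kernel column is the lower bound of [1], in the worst case over $S$. The column for fully connected networks trained by online SGD is the value conjectured in [2]. The last row suggests that the neural tree does not dominate such networks on every target.

**Table 1** Threshold value of $\alpha$ for vanishing risk with $n=p^\alpha$ observations.

| Interactions present | CART | Kernel methods | Online SGD (conjectured) | Neural tree |
|---|---|---|---|---|
| $\{1,2,3\}$ | $\infty$ | $\ge3$ | 2 | 2 |
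| $\{1,2\},\{1,2,3\},\{1,2,3,4\}$ | $\infty$ | $\ge4$ | 1 | 1 |
| $\{1,2\},\{1,2,3,4\}$ | $\infty$ | $\ge4$ | 1 | 2 |

## 6 Conclusions and Discussions

The paths of a greedy tree contain far more interactions than its predictions use, and gradient descent on the associated sparse network recovers them. The resulting estimate attains the optimal sample exponent for low-order approximation of arbitrary bounded functions. On generic sparse classification problems its learning curve is given exactly by the seed numbers, and a global optimization of the weights could not improve it.

The results are asymptotic, and the error terms vanish slowly. The proofs use uniform binary features, noisy responses, random tie-breaking and the initialization of Section 2.2. We do not know whether the sign flips can be removed. Other open questions are the extension to continuous features, where cuts near the boundary change the shape of the tree, and the exact sparse learning curve for real-valued responses or non-generic coefficients.
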